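# Exhaustive Search Is Nearly Optimal for Latent Feature Models, Assuming Randomized ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent feature model (LFM) approximates each observation by a subset sum of $K$ unknown vectors. The Latent Feature Lasso comes within $\epsilon$ of the best $K$-feature risk in polynomial time by returning $O(K/\epsilon)$ features. We determine the worst-case cost of doing without the extra features, up to logarithmic factors in the exponent. Assume the randomized Exponential Time Hypothesis (ETH), and let $K$ be above and $\epsilon$ below absolute constants. Then excess risk $\epsilon$ in dimension $\lfloor K/\epsilon\rfloor$ requires time $2^{\tilde\Omega(K^2/\epsilon)}$, even when $(1+c)K$ features may be returned, where $c>0$ is a small absolute constant. A standard sketching argument attains this time with exactly $K$ features. In the same sense, for $N\ge CK$ observations in dimension at most $2N$, with $C$ an absolute constant, trying all $2^{NK}$ incidence matrices is optimal.

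## 1. Introduction

A latent feature model (Griffiths & Ghahramani, 2005) explains an $N\times D$ data matrix as $X\approx ZW$. The $K$ rows of the real matrix $W$ are the features, and the binary matrix $Z$ records which observations possess them. Once $Z$ is known, $W$ is found by least squares, so the difficulty lies in choosing among the $2^{NK}$ values of $Z$.

The Latent Feature Lasso (Yen et al., 2017) avoids this search through a convex relaxation. Treating its smoothness and strong-convexity parameters as constants, it reaches excess risk $\epsilon$ on bounded data in polynomial time, with $O(K/\epsilon)$ features. Since features are meant to be interpreted, one would like the same guarantee with about $K$ of them.

Earlier results give some hope that time $2^{O(K)}$ might suffice. For noiseless identifiable data, (Slawski et al., 2013) recover the model in time $2^K$ times a polynomial. Under a stronger independence condition, (Kueng & Tropp, 2019) do so in polynomial time. Even on arbitrary data, an exact greedy step of the Latent Feature Lasso searches only $2^N$ atoms.

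Approximation schemes for constrained factorization have larger exponents. Examples are the guess-a-sketch method of (Razenshteyn et al., 2016), its extension by (Ban et al., 2019), and the $2^{\mathrm{poly}(K/\epsilon)}$ scheme of (Velingker et al., 2023) for two binary factors. On the negative side, (Ban et al., 2019) prove ETH lower bounds of $2^{K^{\Omega(1)}}$ over finite fields, and doubly exponential bounds for two binary factors with a general product rule. These bounds do not cover an unconstrained real factor. We know of no earlier lower bound for LFMs whose exponent is superlinear in $K$.

In this work, we show under randomized ETH that the worst-case exponent is the product $K^2/\epsilon$, up to logarithmic factors. This holds for $K$ above and $\epsilon$ below absolute constants, in dimension $\lfloor K/\epsilon\rfloor$, and it survives a small constant fraction of extra features. We encode a formula with $NK/\mathrm{polylog}\,N$ clauses in the entries of $Z$. The main obstacle is that spare features, combined with unbounded real weights, can add an arbitrary low-rank matrix to the constraints we wish to impose. We prove a robust identifiability theorem showing that they can do little more than this. We then build constraints that no low-rank matrix can repair.

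## 2. Problem Setup

Observations lie in the unit ball of $\mathbb R^D$. Following (Yen et al., 2017), the risk of $W\in\mathbb R^{M\times D}$ is

$$r(W)=\mathbb E\Big[\min_{z\in\{0,1\}^M}\tfrac12\|x-W^Tz\|^2\Big].$$

Let $r_K^*$ be its infimum over matrices with $K$ rows. For a data matrix $X$, put

$$\mathcal L(Z,W)=\frac1{2N}\|X-ZW\|_F^2,\qquad \mathrm{OPT}_M=\min_{Z\in\{0,1\}^{N\times M},\,W}\mathcal L(Z,W).\tag{1}$$

Thus $\mathrm{OPT}_K=r_K^*$ for the uniform distribution on the rows of $X$. The objective that the Latent Feature Lasso relaxes, due to (Broderick et al., 2013), is

$$\min_M\ \{\mathrm{OPT}_M+\lambda M\}.\tag{2}$$

We use randomized ETH through its standard consequence that no bounded-error algorithm decides satisfiability of 3-CNF formulas with $s$ clauses in time $2^{o(s)}$ (Impagliazzo et al., 2001).

We write $\|\cdot\|$ for the Euclidean and operator norms, $P_U$ for the orthogonal projector onto $U$, and $\mathbf 1$ and $J$ for the all-ones vector and matrix. A *sign matrix* has entries $\pm1$. A *selector* has exactly one nonzero entry in each column, equal to $\pm1$. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of the logarithm of their argument.

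## 3. The Hard Instance

We first turn satisfiability into the problem of completing a sign matrix with prescribed partial row and column sums. Call an $n\times K$ matrix *$\gamma$-negligible* if it equals $L+E$ with $\operatorname{rank}L\le\gamma K$ and $\|E\|_F^2\le\gamma nK$. There is no bound on the entries of $L$.

**Lemma 1.** *There are absolute constants $c_1,\gamma,C_1>0$ and a randomized $\mathrm{poly}(n)$-time algorithm as follows. It takes integers $n\ge K\ge C_1$ and a 3-CNF formula $\varphi$ with at most $c_1nK/\log^{C_1}n$ clauses. It returns $Y\in\{-1,0,1\}^{n\times K}$, $H\in\{0,1\}^{n\times n}$ and $Q\in\{0,1\}^{K\times K}$. With probability at least $0.999$, we have $\|H\|,\|Q\|\le C_1$ and $\|Y\|\le C_1\sqrt n$, and:*

1. *If $\varphi$ is satisfiable, some sign matrix $S$ agrees with the nonzero entries of $Y$ and satisfies $H(S-Y)=0$ and $(S-Y)Q=0$.*
2. *Otherwise, there is no sign matrix $S$ for which $H(S-Y)$ and $(S-Y)Q$ are both $\gamma$-negligible.*

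Let $\eta$ be a small rational constant, and put $n=\lfloor\eta^2N\rfloor$, $m=N-n$ and $\nu=\lceil\sqrt N\rceil$. Take $Y,H,Q$ from Lemma 1. Draw a uniform $m\times K$ sign matrix $B$, whose rows we call *anchors*. Define

$$\bar Y=\begin{bmatrix}B\\Y\end{bmatrix},\qquad V=\operatorname{col}[\mathbf 1,\bar Y]+\left\{\begin{bmatrix}0\\u\end{bmatrix}:Hu=0\right\}.$$

The data matrix is

$$X=\frac12\left[\ \frac1\nu(\bar Y+J)Q\ \ \Big|\ \ \frac\eta\nu(\bar Y+J)\ \ \Big|\ \ P_V\ \right].\tag{3}$$

The first block imposes the sums $Q$ within each row of $Z$. The third imposes the sums $H$ within each column. The middle block determines the features on the anchors. Its weight is small, so replacing the zeros of $Y$ by signs costs little.

## 4. Algorithm

The matching upper bound is a direct use of the guess-a-sketch method (Razenshteyn et al., 2016). We include it to show that the lower bound is nearly tight.

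**Algorithm 1** Enumerating a sketch of $Z$

1. Draw a uniform sign matrix $\Omega$ of size $\ell\times N$, where $\ell=O(K/\epsilon)$.
2. For every $\Gamma\in\{-N,\dots,N\}^{\ell\times K}$, put $W=\Gamma^\dagger\Omega X$.
3. For each such $W$, choose every row of $Z$ optimally among the $2^K$ possibilities.
4. Return the pair $(Z,W)$ of least loss.

## 5. Analysis

### 5.1. Hardness of Approximation

Our main theorem is an unconditional reduction.

**Theorem 1.** *There are absolute constants $c_0\in(0,1)$ and $C_0$, and a randomized $\mathrm{poly}(N)$-time algorithm as follows. It takes integers $K\ge C_0$ and $N\ge C_0K$, and a 3-CNF formula $\varphi$ with at most $c_0NK/\log^{C_0}N$ clauses. It returns a rational $N\times D$ matrix $X$ with $D\le2N$ and rows in the unit ball, together with rationals $\tau$ and $0<\lambda\le1/N$. With probability at least $0.99$:*

1. *If $\varphi$ is satisfiable, some $K$-feature pair has $\mathcal L(Z^*,W^*)\le\tau$ and $\|W^*\|_F\le6$. Both factors have rank $K$, and the only nonzero binary vectors in $\operatorname{col}Z^*$ are the columns of $Z^*$.*
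2. *Otherwise, for every $M$,*
$$\mathrm{OPT}_M\ge\tau-\lambda(M-K)+2c_0K/N.$$
*In particular, $\mathrm{OPT}_M\ge\tau+c_0K/N$ whenever $M\le(1+c_0)K$.*

The rank and span conditions in part 1 are the identifiability conditions of (Yen et al., 2017, Theorem 4). So the problem remains hard when the model to be matched is identifiable and has bounded norm.

### 5.2. Running Time

To show that the exponent is a product, we state the lower bound along an arbitrary curve of parameters. Examples are fixed $\epsilon$, fixed $K$, and $\epsilon\asymp K^{-a}$ for a rational $a>0$.

**Theorem 2.** *Assume randomized ETH. There are absolute constants $c,C>0$ with the following property. Let $K=K(t)\ge C$ and $\epsilon=\epsilon(t)\in(0,c]$ be computable in time $\mathrm{poly}(t)$, with $K^2/\epsilon=\Theta(t)$. No randomized algorithm running in time $2^{O(t/\log^Ct)}$ solves either task below with probability $2/3$ on every input with $\mathrm{poly}(t)$-bit entries, even if it may use $(1+c)K$ features.*

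1. *Given $X$ with $N,D\le K/\epsilon$, find $(Z,W)$ with loss at most $\mathrm{OPT}_K+\epsilon$.*
2. *Given samples from a distribution in dimension $D\le K/\epsilon$, find $W$ with $r(W)\le r_K^*+\epsilon$.*

*Likewise, let $K(t)\ge C$ and $N(t)\ge CK(t)$ be computable in time $\mathrm{poly}(t)$, with $NK=\Theta(t)$. Then neither $\mathrm{OPT}_K$ nor the minimum (2) can be computed in that time for all matrices with $N$ rows and at most $2N$ columns.*

Since $\mathrm{OPT}_K\le1/2$, the bound also applies to $(1+\epsilon)$-approximation. Taking $K=\Theta(N)$ shows that minimizing (2) requires time $2^{\tilde\Omega(N^2)}$.

**Theorem 3.** *Let $0<\epsilon\le1/2$ and $N\ge2$. With probability at least $0.9$, Algorithm 1 returns $K$ features with loss at most $(1+\epsilon)\mathrm{OPT}_K$, using $N^{O(K^2/\epsilon)}\mathrm{poly}(D)$ arithmetic operations. On $\mathrm{poly}(K,D,1/\epsilon)$ samples, it achieves $r(W)\le r_K^*+\epsilon$ with probability at least $2/3$, using $2^{O((K^2/\epsilon)\log(KD/\epsilon))}$ operations.*

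In the dimension range of Theorem 2, the two exponents agree up to a power of $\log(K/\epsilon)$.

### 5.3. Identifiability under Noise

The anchors are used through the next theorem. Suppose that slightly more than $K$ binary features approximately reproduce $K$ random ones. Then the weights essentially select features, apart from a term of low rank. No bound on the weights is assumed.

**Theorem 4.** *For every $\zeta>0$ there is $\delta>0$ with the following property. Let $K\ge1/\delta$ and $m\ge K/\delta$, and let $B$ be a uniform $m\times K$ sign matrix. With probability at least $0.999$, all singular values of $[\mathbf 1,B]$ lie in $[\sqrt m/2,2\sqrt m]$, and the following holds. Whenever an $m\times M$ sign matrix $T$ with $K\le M\le(1+\delta)K$, a real matrix $A$ and a vector $a$ satisfy*

$$\|TA+\mathbf 1a^T-B\|_F^2\le\delta mK,\tag{4}$$

*we can write $A=\Pi+L+E$, where $\Pi$ is a selector, $\operatorname{rank}L\le\zeta K$ and $\|E\|\le\zeta$.*

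### 5.4. Scope of the Results

The lower bounds concern the distribution-free setting. The residual $X-Z^*W^*$ in our instances is structured and need not be small, so the bounds do not apply to noiseless data or to independent Gaussian noise. The constant $c$ is small and has not been optimized. We leave open the logarithmic factors, and the time needed with a large constant multiple of $K$ features.

## References

Alon, N. Tools from higher algebra. In *Handbook of Combinatorics*, 1995.

Alon, N., Frankl, P., and Rödl, V. Geometrical realization of set systems and probabilistic communication complexity. *FOCS*, 1985.

Anthony, M. and Bartlett, P. *Neural Network Learning: Theoretical Foundations*. Cambridge, 1999.

Ban, F., Bhattiprolu, V., Bringmann, K., Kolev, P., Lee, E., and Woodruff, D. A PTAS for $\ell_p$-low rank approximation. *SODA*, 2019.

Ben-Sasson, E. and Sudan, M. Short PCPs with polylog query complexity. *SIAM J. Comput.*, 2008.

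Bhangale, A., Harsha, P., Paradise, O., and Tal, A. Rigid matrices from rectangular PCPs. *FOCS*, 2020.

Broderick, T., Kulis, B., and Jordan, M. MAD-Bayes: MAP-based asymptotic derivations from Bayes. *ICML*, 2013.

Clarkson, K. and Woodruff, D. Numerical linear algebra in the streaming model. *STOC*, 2009.

Dinur, I. The PCP theorem by gap amplification. *J. ACM*, 2007.

Dinur, I. and Reingold, O. Assignment testers: towards a combinatorial proof of the PCP theorem. *SIAM J. Comput.*, 2006.

Friedgut, E., Kalai, G., and Naor, A. Boolean functions whose Fourier transform is concentrated on the first two levels. *Adv. Appl. Math.*, 2002.

Griffiths, T. and Ghahramani, Z. Infinite latent feature models and the Indian buffet process. *NIPS*, 2005.

Impagliazzo, R., Paturi, R., and Zane, F. Which problems have strongly exponential complexity? *JCSS*, 2001.

Kueng, R. and Tropp, J. Binary component decomposition Part II: the asymmetric case. arXiv:1907.13602, 2019.

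Papadimitriou, C. and Yannakakis, M. Optimization, approximation, and complexity classes. *JCSS*, 1991.

Razenshteyn, I., Song, Z., and Woodruff, D. Weighted low rank approximations with provable guarantees. *STOC*, 2016.

Slawski, M., Hein, M., and Lutsik, P. Matrix factorization with binary components. *NIPS*, 2013.

Spielman, D. Linear-time encodable and decodable error-correcting codes. *IEEE Trans. Inf. Theory*, 1996.

Velingker, A., Vötsch, M., Woodruff, D., and Zhou, S. Fast $(1+\varepsilon)$-approximation algorithms for binary matrix factorization. arXiv:2306.01869, 2023.

Vershynin, R. *High-Dimensional Probability*. Cambridge, 2018.

Warren, H. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.

Yen, I. E. H., Lee, W.-C., Chang, S.-E., Suggala, A. S., Lin, S.-D., and Ravikumar, P. Latent Feature Lasso. *ICML*, 2017.

## 6. Appendix

### 6.1. Cited Results

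A string is *$\mu$-far* from a set if it differs from every member in at least a $\mu$ fraction of positions.

**(F1) Short PCPs** (Ben-Sasson & Sudan, 2008; Dinur, 2007). A 3-CNF formula with $s$ clauses can be converted in polynomial time into one with $\tilde O(s)$ clauses and $O(1)$ occurrences per variable. Satisfiability is preserved. If the input is unsatisfiable, every assignment violates a constant fraction of the new clauses.

**(F2) Short PCPs of proximity** (Dinur, 2007, Section 9). Fix $\mu>0$. A circuit of size $h$ can be converted in polynomial time into $\tilde O(h)$ tests, each reading $O(1)$ bits of the input and of an auxiliary string. An accepted input passes all tests with some auxiliary string. An input that is $\mu$-far from the accepted inputs fails a constant fraction of the tests with every auxiliary string.

**(F3) Sign patterns** (Warren, 1968; Alon, 1995). A list of $h$ real polynomials of degree at most two in $v\le h$ variables takes at most $(16eh/v)^v$ sign patterns in $\{-,0,+\}^h$.

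**(F4) The FKN theorem** (Friedgut et al., 2002). Let $y$ be uniform on $\{\pm1\}^K$. If a $\pm1$-valued function $f$ satisfies $\mathbb E(f(y)-\langle y,v\rangle)^2\le\theta$ for some $v$, then $\mathbb E(f(y)-\sigma y_i)^2=O(\theta)$ for some $i$ and some sign $\sigma$.

**(F5) Random matrices** (Vershynin, 2018, Theorems 4.4.5 and 4.6.1). Let $a\ge b$. An $a\times b$ matrix with independent mean-zero entries in $[-1,1]$ has norm $O(\sqrt a)$ with probability at least $1-2e^{-b}$. If the entries are uniform signs, all its singular values are $\sqrt a\pm O(\sqrt b)$ with the same probability.

### 6.2. Constraints on a Product of Graphs

A *not-all-equal (NAE) system* has variables $\xi_v\in\{\pm1\}$. Its constraints are distinct sets $e$ of two or three variables, each requiring $|\sum_{v\in e}\xi_v|\le1$.

An *$(n,k,d)$-layout* of a constraint system consists of graphs $G_1$ on $[n]$ and $G_2$ on $[k]$ of maximum degree at most $d$, and a position in $[n]\times[k]$ for each variable. We require that:

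- at most $d$ variables share a position, and each variable lies in at most $d$ constraints;
- within each constraint, the first coordinates of the positions form a clique of $G_1$, and the second coordinates form a clique of $G_2$. A single vertex counts as a clique.

**Lemma 2.** *There are absolute constants $c_2,C_2,d>0$ and a $\mathrm{poly}(n)$-time algorithm as follows. Given $n\ge k\ge C_2$ and a 3-CNF formula $\varphi$ with at most $c_2nk/\log^{C_2}n$ clauses, it returns an NAE system with an $(n,k,d)$-layout. The system is satisfiable if $\varphi$ is. Otherwise every assignment violates at least $c_2nk$ constraints.*

This is a form of the rectangular PCPs introduced by (Bhangale et al., 2020). Their construction is square and almost rectangular, and has a fast verifier. We need an exact product of arbitrary shape but no fast verifier, and we give a direct proof. It uses oblivious testers (Dinur & Reingold, 2006), classical routing by edge colouring, and expander replacement (Papadimitriou & Yannakakis, 1991).

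*Proof.* Every step preserves satisfiability, so we track only the unsatisfiable case.

**Step 1: tests with fixed query positions.** Fix $\mu>0$. Describe a 3-CNF formula $\psi$ with $h$ variables and at most $2h$ clauses by $O(h\log h)$ bits. Encode the description with a systematic code of constant rate, constant relative distance and linear-size encoding circuits (Spielman, 1996). Let $\ell\ge h$ be the length of the codeword $\mathrm{Enc}(\psi)$.

Consider the circuit whose input is a string of length $\ell$ followed by $\lceil\ell/h\rceil$ assignments. It checks that the string encodes some formula, that the assignments are equal, and that they satisfy this formula. It has size $\tilde O(h)$, because a sorting network can fetch the values of all literals.

If $w$ is $\mu$-far from satisfying $\psi$, then $(\mathrm{Enc}(\psi),w,\dots,w)$ is $\Omega(\mu)$-far from being accepted. Indeed, reaching an accepted input requires changing either the codeword or a $\mu$ fraction of every copy of $w$.

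Apply (F2), fix the first $\ell$ bits to $\mathrm{Enc}(\psi)$, and identify the copies of $w$. This gives $\tilde O(h)$ tests for $\psi$, of which a $\mu$-far assignment fails a constant fraction. After padding, each test reads $q=O(1)$ positions. The number of tests and the positions they read depend only on $h$.

**Step 2: row and column formulas.** For a large constant $a$, put

$$n_0=\lfloor n/(a\log^an)\rfloor,\qquad k_0=\lfloor k/(a\log^ak)\rfloor.$$

Choose $C_2$ large after $a$. By (F1) and by taking disjoint copies, we obtain a formula with a constant gap, bounded occurrences, and between $n_0k_0/12$ and $n_0k_0/6$ clauses.

There are at most $n_0k_0/2$ occurrences. Greedily put the variables into $n_0$ bins, and the clauses into $n_0$ other bins, with at most $k_0$ occurrences per bin. The occurrences are the edges of a bipartite multigraph on the bins. By König's theorem it has a proper edge colouring with $k_0$ colours.

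Form an array with one row per bin and one column per colour. Each occurrence owns two cells in the column of its colour. Impose the following formulas:

- A variable row equates, along a path, the cells belonging to each variable.
- A clause row asserts its clauses on its own cells.
- A column equates the two cells of each of its occurrences.

Each cell lies in $O(1)$ of these clauses. Given a filling, read each variable from one of its cells. Every violated array clause accounts for $O(1)$ violated clauses of the gap formula. Hence every filling violates $\Omega(n_0k_0)$ array clauses. It follows that, for a small absolute $\mu>0$, a $\mu$ fraction of the rows or a $\mu$ fraction of the columns are $\mu$-far from satisfying their formulas.

**Step 3: product form.** Apply Step 1 to each row, storing its auxiliary string in new columns. Do the same for each column, using new rows. Let there be $h_1$ tests per row and $h_2$ per column. Add one more row and column, both named $*$, and call the resulting sign array $\xi$.

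Put $q'=2q+1$, $n_1=\lfloor n/q'\rfloor$ and $k_1=\lfloor k/q'\rfloor$. For $a$ large, $n_1\ge\max(2n_0,h_2)$ and $k_1\ge\max(k_0,h_1)$. For each $(i,j)\in[n_1]\times[k_1]$, form the conjunction of

- test $j\bmod h_1$ of row $i\bmod 2n_0$, and
- test $i\bmod h_2$ of column $j\bmod k_0$,

both evaluated on the array $\xi(*,*)\,\xi$. This constraint is invariant under negating $\xi$. It reads cells of the form $(f(i,b),g(j,b))$, $b\in[q']$, for fixed maps $f$ and $g$.

Each row test is used at least $n_1k_1/(8n_0h_1)$ times, and each column test at least $n_1k_1/(4k_0h_2)$ times. So every array violates $\Omega(nk)$ constraints.

**Step 4: bounded degree.** Let $G_1$ have vertex set $[n_1]\times[q']$. Put a clique on each set $\{i\}\times[q']$ and a bounded-degree expander on each fibre of $f$. Define $G_2$ from $g$ in the same way.

Create a variable for each pair of vertices. The *cloud* of a cell $(u,v)$ is $f^{-1}(u)\times g^{-1}(v)$. Within each cloud, impose equalities along the Cartesian product of the two expanders. Apply constraint $(i,j)$ to the variables $((i,b),(j,b))$, $b\in[q']$.

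The Laplacian gap of a Cartesian product is the smaller of the gaps of its nontrivial factors, so each cloud is an expander. Suppose that $w$ variables disagree with the majority of their clouds. Then $\Omega(w)$ equalities fail. At least $\Omega(nk)-w$ of the other constraints fail, since each variable lies in at most one of them. In total $\Omega(nk)$ constraints fail. Adding isolated vertices gives an $(n,k,O(1))$-layout.

**Step 5: NAE constraints.** Every constraint has bounded arity and is invariant under negation. Regard the value of its first variable $\xi_1$ as false, and express the constraint as a constant-size 3-CNF formula with fresh variables.

Replace a clause $x\vee y\vee z$ by the NAE constraints $\{x,y,w\}$ and $\{-w,z,\xi_1\}$, with $w$ fresh. These can both be met exactly when $x,y,z,\xi_1$ are not all equal. Two-element constraints force negation, so they can supply a fresh copy or negated copy for every occurrence. Place all fresh variables at the position of $\xi_1$. This preserves the layout, and each violated constraint forces a violation within its own gadget. ∎

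### 6.3. Proof of Lemma 1

**Construction.** Apply Lemma 2 with $n'=\lfloor n/b\rfloor$ and $k'=\lfloor K/b\rfloor$, where $b$ is a large constant. Colour the variables with $3d$ colours so that variables sharing a position or a constraint have different colours.

The *base rows* are the triples $(u,\chi,\theta)\in[n']\times[3d]\times\{0,1\}$. The *base columns* are the pairs $(v,\chi)\in[k']\times[3d]$. A variable with position $(u,v)$ and colour $\chi$ tosses a fair coin $\theta$ and *occupies* the cell $((u,\chi,\theta),(v,\chi))$.

A *row gate* is a set $\alpha$ of two or three base rows with distinct colours whose first coordinates form a clique of $G_1$. For each gate add new rows $(\alpha,i)$, for $i\in\alpha$, and $(\alpha,*)$. Let $\bar\alpha$ consist of $\alpha$ and these new rows. Define column gates $\beta$ and sets $\bar\beta$ in the same way from $G_2$.

Every base row or column lies in $O(1)$ gates. For $b$ large there are therefore at most $n$ rows and $k\le K/2$ columns. Pad with unused rows to reach $n$.

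A constraint whose variables occupy the cells $(i_h,j_h)$ determines the pair of gates $\alpha=\{i_h\}$, $\beta=\{j_h\}$. Call this pair *active*. An occupied cell has equal row and column colours, so $\alpha\times\beta$ contains no other occupied cell. In particular, different constraints give different pairs.

For an assignment $\xi$, let $\Xi(i,j)$ be the value of the variable occupying $(i,j)$, or zero if there is none. Define an $n\times k$ matrix $\Delta$ by

$$\Delta(i,j)=\Xi(i,j),\qquad \Delta((\alpha,i),j)=\Delta(i,(\beta,j))=-\Xi(i,j).$$

For an inactive pair $(\alpha,\beta)$, set $\Delta((\alpha,i),(\beta,j))=\Xi(i,j)$. For an active pair, write $\xi_h=\Xi(i_h,j_h)$ and set

$$\Delta((\alpha,i_h),(\beta,*))=\Delta((\alpha,*),(\beta,j_h))=\xi_h,\qquad \Delta((\alpha,*),(\beta,*))=-\sum_h\xi_h.$$

All other entries are zero. By inspection, every column of $\Delta$ sums to zero over each $\bar\alpha$, and every row sums to zero over each $\bar\beta$.

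Call a cell *live* if these formulas place plus or minus a variable in it, or if it is the cell $((\alpha,*),(\beta,*))$ of a three-variable constraint. Liveness does not depend on $\xi$. If $\xi$ satisfies the system, then $\Delta$ is $\pm1$ on the live cells and zero elsewhere.

Let $Y'$ be zero on the live cells and have independent uniform signs elsewhere. Put $Y=[Y',Y',Y'']$, where $Y''$ has $K-2k$ columns of independent uniform signs. The rows of $H$ are the indicators of the sets $\bar\alpha$. The columns of $Q$ are the indicators of the sets $\bar\beta\subseteq[k]$ and of the *twin pairs* $\{j,k+j\}$, $j\in[k]$. Pad both matrices with zeros.

All row and column sums of $H$ and $Q$ are $O(1)$, so their norms are $O(1)$. Conditional on the coins, (F5) applied to $[Y',Y'']$ gives $\|Y\|=O(\sqrt n)$ with probability $1-e^{-\Omega(K)}$. For a satisfying assignment, $S=Y+[\Delta,-\Delta,0]$ proves part 1.

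From now on, assume that $\varphi$ is unsatisfiable.

**Many sums are wrong.** Each entry of $H(S-Y)$ or $(S-Y)Q$ is the sum of $S-Y$ over a set of at most seven cells. We call these entries *checks*. Given a sign matrix $S$, read an assignment $\xi$ from the occupied cells.

Consider an active block $\bar\alpha\times\bar\beta$. Suppose that the twin checks of all its cells vanish, and that all row and column sums of $S-Y$ within it vanish. The twin checks force $S-Y=0$ on the cells of the block that are not live. Then, in the matrix $S-Y$:

- column $j_h$ forces the value $-\xi_h$ at $((\alpha,i_h),j_h)$;
- row $(\alpha,i_h)$ forces the value $\xi_h$ at $((\alpha,i_h),(\beta,*))$;
- column $(\beta,*)$ forces the value $-\sum_h\xi_h$ at $((\alpha,*),(\beta,*))$.

The last value lies in $\{-1,0,1\}$, so the constraint holds. Each check is involved in $O(1)$ blocks. By Lemma 2, there is an absolute $\rho>0$ such that every $S$ has at least $\rho nK$ nonzero checks, whatever the random choices were.

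**Traps.** Call a check a *plus trap* if $Y=+1$ on all its cells, and a *minus trap* if $Y=-1$ on all of them. For every $S$, a plus trap has value at most zero and a minus trap has value at least zero.

For each check, the liveness of its cells, or of their twins, is determined by the occupied cells in a product of at most three base rows and three base columns. The colours on each side of this product are distinct. If no cell of the product is occupied, no cell of the check is live. At most three cells of the product can be occupied, each by a different variable and with probability $1/2$. Hence every check is a plus trap with probability at least $2^{-3}2^{-7}$, and likewise a minus trap.

Generate a sign for every cell of $Y'$ and $Y''$ in advance, to be used if the cell is not live. There are $O(nK)$ independent coins and signs, and each affects $O(1)$ checks. Put $\rho'=2^{-13}\rho$. By McDiarmid's inequality, a fixed set of at least $\rho nK/4$ checks contains at least $\rho'nK$ traps of each kind, except with probability $2e^{-\rho''nK}$. Here $\rho''>0$ is absolute.

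**Low-rank corrections.** We count threshold patterns as in (Alon et al., 1985). The entries of an $n\times K$ matrix of rank at most $\gamma K$ are quadratic polynomials in at most $2\gamma nK$ parameters. Regard a pair of such matrices as a function $L$ on the checks. By (F3), there are at most $(8e/\gamma)^{4\gamma nK}$ sets of the form $\{L>1/2\}$. The sets $\{L<-1/2\}$ belong to the same family.

Choose $\gamma$ so that $4\gamma\ln(8e/\gamma)\le\rho''/2$ and $8\gamma<\rho'$. Except with probability $2e^{-\rho''nK/2}$, every set of this family with at least $\rho nK/4$ elements contains at least $\rho'nK$ traps of each kind.

On this event, suppose that both residual matrices of some $S$ are $\gamma$-negligible. The check values then equal $L+E$, where $|E|\ge1/2$ on at most $8\gamma nK$ checks. Check values are integers, so $|L|>1/2$ on at least $(\rho-8\gamma)nK\ge\rho nK/2$ checks.

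By symmetry, suppose that $L>1/2$ on at least $\rho nK/4$ checks. At least $\rho'nK$ of these are plus traps, and $E<-1/2$ at each of them. This contradicts $8\gamma<\rho'$. Taking $C_1$ large makes the total failure probability at most $0.001$. ∎

### 6.4. Proof of Theorem 4

In this proof, $o(1)$ denotes a quantity that tends to zero with $\delta$, uniformly in everything else.

**Properties of $B$.** Multiplying the rows of $[\mathbf 1,B]$ by independent signs gives a uniform sign matrix. So by (F5), its singular values are $(1+o(1))\sqrt m$ with probability $1-o(1)$. Let $y$ be uniform on $\{\pm1\}^K$. Also with probability $1-o(1)$,

$$\sup_{\|v\|\le2}\Big|\tfrac1m\|Bv\|_1-\mathbb E|\langle y,v\rangle|\Big|=o(1),\tag{5}$$

because symmetrization and contraction bound the expected supremum by $O(\sqrt{K/m})$.

**Every $T$ satisfying (4) is close to a well-conditioned matrix.** Call a sign matrix $T'$ *good* if all its singular values lie in $[\sqrt m/2,2\sqrt m]$. By (F5), at least half of the $m\times M$ sign matrices are good. By concentration on the cube, at most $2\cdot2^{mM}e^{-\theta^2mK/4}$ sign matrices are at Hamming distance more than $\theta mK$ from every good matrix.

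Fix $T$. By Sauer's lemma for halfspaces, $\operatorname{sign}(TA+\mathbf 1a^T)$ takes at most

$$\big(em/(M+1)\big)^{(M+1)K}=2^{o(1)mK}$$

values as $A$ and $a$ vary. Under (4), $B$ differs from this sign matrix in at most $\delta mK$ entries. Thus each $T$ satisfies (4) for at most $2^{o(1)mK}$ of the $2^{mK}$ matrices $B$.

Take a union bound over $M\le(1+\delta)K$ and over the distant matrices $T$. The probability that one of them satisfies (4) is at most $2^{o(1)mK}e^{-\theta^2mK/4}$. This is $o(1)$ if $\theta$ tends to zero slowly enough.

Fix $B$ with all these properties, and fix $T,A,a$ satisfying (4). There is a good $T'$ with

$$\|T-T'\|_F^2=o(1)\,mK.\tag{6}$$

**Most columns of $T$ are close to signed columns of $B$.** Let $U=\operatorname{col}[\mathbf 1,T]$ and $\mathcal B=\operatorname{col}B$. By (4), $\|P_{U^\perp}P_{\mathcal B}\|_F^2\le4\delta K$. Therefore

$$\|P_{\mathcal B^\perp}P_U\|_F^2=\dim U-K+\|P_{U^\perp}P_{\mathcal B}\|_F^2\le6\delta K.$$

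Since $T=P_UT$, we get

$$\|P_{\mathcal B^\perp}T\|_F\le\|P_{\mathcal B^\perp}P_U\|_F\|T'\|+\|T-T'\|_F=o(1)\sqrt{mK}.$$

Hence all but $o(1)K$ columns $u$ of $T$ satisfy $\|u-Bv\|=o(1)\sqrt m$ for some $v$. For such a column, $\|v\|=1+o(1)$ and $\|Bv\|_1/m=1+o(1)$. By (5),

$$\mathbb E\big(\operatorname{sign}\langle y,v\rangle-\langle y,v\rangle\big)^2=1-2\,\mathbb E|\langle y,v\rangle|+\|v\|^2=o(1).$$

By (F4), $v$ is within $o(1)$ of a signed coordinate vector. Treating the remaining columns arbitrarily, we obtain a $K\times M$ selector $F$ with

$$\|T-BF\|_F^2=o(1)\,mK.\tag{7}$$

Let $I$ be the set of nonzero rows of $F$. Since $T'$ is good and $BF$ has rank at most $|I|$, we have $\|T'-BF\|_F^2\ge(M-|I|)m/4$. By (6) and (7), $|I|\ge K-o(1)K$.

**The weights.** For each $i\in I$, choose $j(i)$ with $F_{i,j(i)}\ne0$. These indices are distinct. Let $\Pi_0$ have $i$-th column $F_{i,j(i)}e_{j(i)}$ for $i\in I$, and zero columns elsewhere. Then $\|\Pi_0\|\le1$, and $F\Pi_0$ is the diagonal indicator matrix of $I$. By (7), $\|T\Pi_0-B\|_F^2=o(1)mK$. With $G=A-\Pi_0$, inequality (4) gives

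$$\|TG+\mathbf 1a^T\|_F^2=o(1)\,mK.\tag{8}$$

A matrix of squared Frobenius norm $o(1)mK$ has operator norm $o(1)\sqrt m$ on a subspace of codimension $o(1)K$, as one sees by discarding its largest singular values. Apply this to (6) and (8). We obtain a subspace of $\mathbb R^K$ of codimension $o(1)K$ on which

$$a^Tv=0,\qquad \|TGv\|\le o(1)\sqrt m\,\|v\|,\qquad \|(T-T')Gv\|\le\tfrac14\sqrt m\,\|Gv\|.$$

Since $\|T'Gv\|\ge\frac12\sqrt m\,\|Gv\|$, it follows that $\|Gv\|\le o(1)\|v\|$ on this subspace. So $G$ is the sum of a matrix of rank $o(1)K$ and a matrix of norm $o(1)$. Replacing each zero column of $\Pi_0$ by $e_1$ gives a selector and is a change of rank at most one. The theorem follows for small $\delta$. ∎

### 6.5. Proof of Theorem 1

We choose constants in the following order. First take $\zeta$ small in terms of $\gamma$ and $C_1$. Next take $\delta$ from Theorem 4, and then take $\eta$ small. Finally take $C_0$ large and $c_0\le\eta^4/16$ small. Constants hidden in $O(\cdot)$ do not depend on $\zeta$ or $\eta$.

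With these choices, Lemma 1 and Theorem 4 apply to the construction of Section 3, and we assume their conclusions. We also have

$$\eta^4K\ge1,\qquad m\ge N/2,\qquad n\ge\eta^2N/2,\qquad \nu^2\le2N.$$

The matrix (3) is rational and computable in polynomial time. It has $N+2K\le2N$ columns, and each row has squared norm at most $1/4+O(K/N)\le1$.

For a subspace $U\subseteq\mathbb R^N$, put $\Phi(U)=4\|P_{U^\perp}X\|_F^2$. Then $\min_W\mathcal L(Z,W)=\Phi(\operatorname{col}Z)/(8N)$. Moreover,

$$\Phi(U)=\Sigma(U)+\dim V-\dim U,\tag{9}$$

where

$$\Sigma(U)=\frac{\|P_{U^\perp}(\bar Y+J)Q\|_F^2}{\nu^2}+\frac{\eta^2\|P_{U^\perp}(\bar Y+J)\|_F^2}{\nu^2}+\|P_{V^\perp}P_U\|_F^2.$$

Set

$$\kappa=\frac{\eta^2}{32},\qquad \lambda=\frac{1+\kappa}{8N},\qquad \tau=\frac{\dim V-K+\eta^4K}{8N}.$$

**The satisfiable case.** Take $S$ from Lemma 1, and put

$$Z^*=\frac12\left(\begin{bmatrix}B\\S\end{bmatrix}+J\right),\qquad U=\operatorname{col}Z^*.$$

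The anchor rows show that $\|Z^*v\|\ge\frac14\sqrt m\,\|v\|$, so $\dim U=K$. Since $H(S-Y)=0$, we have $U\subseteq V$. Since $(S-Y)Q=0$, we have $(\bar Y+J)Q=2Z^*Q$. Only the middle term of $\Sigma(U)$ remains, and it is at most $\eta^2\|S-Y\|_F^2/\nu^2\le\eta^4K$.

Hence the least-squares matrix $W^*$ has loss at most $\tau$, and $\|W^*\|_F\le4\|X\|_F/\sqrt m\le6$. The matrix $Z^*W^*=P_UX$ contains the block $P_U/2$, so $W^*$ has rank $K$.

For the span condition, split the anchor rows of $Z^*$ into two halves. By (F5), the first half has rank $K$ with probability $1-e^{-\Omega(K)}$. In that case at most $2^K$ vectors $v$ have a binary image under it.

If $v\notin\{0,e_1,\dots,e_K\}$, a uniform binary row $z$ satisfies $\langle z,v\rangle\in\{0,1\}$ with probability at most $3/4$. This is immediate if $v$ has one nonzero entry. Otherwise, varying two coordinates in the support of $v$ produces at least three different values. So the second half eliminates all these vectors, except with probability $2^K(3/4)^{\lfloor m/2\rfloor}$.

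**The unsatisfiable case.** Suppose that part 2 fails. Then some $Z$ with $M$ columns satisfies

$$\Phi(\operatorname{col}Z)\le\dim V-M+2\eta^4K-\kappa(M-K).$$

Put $U=\operatorname{col}[\mathbf 1,Z]$ and $\Sigma=\Sigma(U)$. Enlarging a subspace cannot increase $\Phi$, so (9) gives

$$\Sigma+\kappa(M-K)\le3\eta^4K.\tag{10}$$

In particular, $M\le(1+96\eta^2)K$.

All squared singular values of $\bar Y$ are at least $m/4\ge\nu^2/16$. Since $P_{U^\perp}J=0$, the middle term of $\Sigma$ is at least $2\kappa(K-M-1)$. Thus $\kappa(K-M)\le\Sigma/2+\kappa$, and (10) gives $\Sigma\le8\eta^4K$. If $M<K$, pad $Z$ with zero columns, which leaves $U$ unchanged.

Put $R=P_U\bar Y-\bar Y$. The columns of $\bar Y$ lie in $V$, and $\|\bar Y\|^2=O(N)$. The three terms of $\Sigma$ therefore give

$$\|RQ\|_F^2=O(\eta^4NK),\qquad \|R\|_F^2=O(\eta^2NK),\qquad \|P_{V^\perp}R\|_F^2=O(\eta^4NK).\tag{11}$$

Use the subscript $0$ for the anchor rows and $1$ for the other rows. By the last bound in (11),

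$$R=[\mathbf 1,\bar Y]\,\Gamma+\begin{bmatrix}0\\\Theta\end{bmatrix}+E,\qquad H\Theta=0,\qquad \|E\|_F^2=O(\eta^4NK).$$

On the anchors, $[\mathbf 1,B]\Gamma=R_0-E_0$, so $\|\Gamma\|_F^2=O(\eta^2K)$. On the other rows, $HR_1=H[\mathbf 1,Y]\Gamma+HE_1$. Since $\|[\mathbf 1,Y]\|^2=O(n)$ and $\eta^2N\le2n$, we obtain

$$\|HR_1\|_F^2+\|R_1Q\|_F^2=O(\eta^2nK).\tag{12}$$

Now put $T=2Z-J$, and write $P_U\bar Y=TA+\mathbf 1a^T$. For small $\eta$, the middle bound in (11) shows that $T_0,A,a$ satisfy (4), and we have $K\le M\le(1+\delta)K$. Theorem 4 gives $A=\Pi+L+E'$, where $\Pi$ is a selector, $\operatorname{rank}L\le\zeta K$ and $\|E'\|\le\zeta$.

The matrix $S=T_1\Pi$ is a sign matrix, and

$$S-Y=R_1-(T_1L+\mathbf 1a^T)-T_1E'.$$

The term in parentheses has rank at most $\zeta K+1$, and $\|T_1E'\|_F^2\le\zeta^2nM$. By (12), both $H(S-Y)$ and $(S-Y)Q$ are within squared Frobenius distance $O((\eta^2+\zeta^2)nK)$ of matrices of rank at most $\zeta K+1$. By the choice of constants, both are $\gamma$-negligible. This contradicts Lemma 1.

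For large $C_0$, all failure probabilities sum to less than $0.01$. ∎

### 6.6. Proof of Theorem 2

Take $C=C_0+2$, and take $c\le c_0$ small enough that $N=\lfloor c_0K/(2\epsilon)\rfloor\ge C_0K$ whenever $\epsilon\le c$. Then $NK=\Theta(t)$, $2N\le K/\epsilon$ and $c_0K/N\ge2\epsilon$.

Given a formula with $s$ clauses, set $t=\lceil s\log^{C_0+1}s\rceil$. For large $s$, Theorem 1 applies with these values of $K$ and $N$. Run the supposed algorithm on $X$, or on samples from the uniform distribution on its rows. Accept if the output uses at most $(1+c)K$ features and has loss, or risk, at most $\tau+\epsilon$. Evaluating the risk takes $2^{O(K)}=2^{O(\sqrt t)}$ trials per row.

A satisfiable formula is accepted with probability at least $0.66$, and an unsatisfiable one with probability at most $0.01$. Constant repetition gives bounded error. The total time is $2^{O(t/\log^Ct)}=2^{o(s)}$, contradicting randomized ETH.

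For the last assertion, apply Theorem 1 directly with $K(t)$ and $N(t)$. Compare $\mathrm{OPT}_K$ with $\tau$, or the minimum (2) with $\tau+\lambda K$. ∎

### 6.7. Proof of Theorem 3

Let $Z^*$ attain $\mathrm{OPT}_K$. By (Clarkson & Woodruff, 2009, Theorem 3.1), a uniform sign matrix $\Omega$ with $O(K/\epsilon)$ rows satisfies

$$\|X-Z^*(\Omega Z^*)^\dagger\Omega X\|_F\le(1+\epsilon/3)\min_W\|X-Z^*W\|_F$$

with probability at least $0.9$. The matrix $\Omega Z^*$ is one of the $(2N+1)^{\ell K}$ guesses, and optimizing $Z$ can only lower the loss. This proves the first claim.

For the second claim, the loss of $W$ at a point lies in $[0,1/2]$, because $z=0$ is always available. It exceeds a given threshold exactly when $2^K$ quadratic inequalities in the $KD$ entries of $W$ all hold. By (F3), the class of losses has pseudo-dimension $O(K^2D)$. Hence, with probability at least $0.9$, a sample of size $\tilde O(K^2D/\epsilon^2)$ puts every empirical risk within $\epsilon/4$ of the true risk (Anthony & Bartlett, 1999). The empirical excess risk of the output is at most $\epsilon\,\mathrm{OPT}_K\le\epsilon/2$, so its excess risk is at most $\epsilon$. ∎
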